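# Staircase cooling in log-mean-exp smoothing: the sharp exponent for convergence of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing proximal gradient method for minEmax problems is run in stages, with smoothing parameter $1/t$ in stage $t$. We ask whether its iterates converge to a single point. For tame problems with finitely many samples and inner actions, and stages of order $t^\gamma$ exact steps, the critical exponent is $\gamma=5/2$. Below it, every run converges to a stationary point. Above it, the iterates can travel around a circle of global minimizers forever. This happens, in particular, for the schedule with $\gamma=3$ proposed by Liu, Khan, Mancino-Ball and Xu. The convergence proof does not bound the length of the trajectory. It shows instead that small violations of descent cannot accumulate on a tame landscape.

## 1. Introduction

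We consider the minimization–expectation–maximization (minEmax) problem
$$\min_{y\in\mathbb R^n}\Big\{g(y):=\varphi(y)+\mathbb E_{x\sim\mathbb P}\big[\max_{z\in\mathcal Z}\Psi(y,z;x)\big]\Big\}\tag{P}$$
under the following assumptions.

**Assumption 1.** (i) The set $\mathcal Z$ is finite, with uniform distribution $\zeta$, and $\mathbb P$ has finite support. (ii) The function $\varphi$ is proper, closed and convex, with compact domain $\mathcal Y$. (iii) Each $\Psi(\cdot,z;x)$ is $C^1$ near $\mathcal Y$. On $\mathcal Y$, its gradient is bounded by $l$ and is $L$-Lipschitz.

**Assumption 2 (Tameness).** The functions $\varphi$ and $\Psi(\cdot,z;x)$ are definable in an o-minimal expansion of the real exponential field.

Semialgebraic and globally subanalytic data are tame. Examples include Wasserstein robust problems with empirical data, a discretized support and a smooth semialgebraic loss.

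The log-mean-exp (LME) smoothing with parameter $1/t$ is
$$f_t(y):=\mathbb E_x\Big[\tfrac1t\log\mathbb E_{z\sim\zeta}\,e^{t\Psi(y,z;x)}\Big],\qquad g_t:=\varphi+f_t .$$
With exact gradients, stage $t=1,2,\dots$ of the SSPG method of Liu et al. (2025) performs $N_t$ steps
$$y_k=\operatorname{Prox}_{\alpha_k\varphi}\big(y_{k-1}-\alpha_k\nabla f_t(y_{k-1})\big),\qquad \alpha_k=\frac1{C_0t},\quad C_0\ge L+l^2,\tag{1}$$
with $y_0\in\mathcal Y$. Their asymptotic result uses
$$N_t=\lceil 36C_0\Delta_0t^3\rceil,\quad C_0=L+2l^2,\quad \Delta_0=\varphi(y_0)-\min\varphi+l\operatorname{diam}\mathcal Y,\tag{2}$$
and shows that cluster points of the stage outputs are stationary.

If $t$ is frozen, the iterates converge by the Kurdyka–Łojasiewicz (KL) inequality. One might therefore expect longer stages to favor convergence. We ask which stage lengths guarantee it, and find that the stages must not be too long.

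### 1.1 Contributions

1. If $N_t\asymp t^\gamma$ with $0<\gamma<5/2$, the whole sequence converges to a stationary point (Theorem 7). The stage lengths may be irregular or adaptive. No KL exponent or nondegeneracy condition is assumed.
2. For every $\gamma>5/2$, this fails in dimension four, with one sample and two inner actions (Theorem 8). It also fails for the schedule (2) itself (Corollary 9).
3. The main tool does not depend on smoothing. If a gradient trajectory on a tame landscape receives $J$ small kicks, each raising its value by at most $\nu$, its descent inequality loses only $O(\nu J^\varepsilon)$, for any $\varepsilon>0$ (Theorem 6). Adding up the kicks would give $\nu J$.

### 1.2 Definitions and Notations

We write $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide constants, and $N_t\asymp t^\gamma$ is required only for large $t$. For a time interval, $\tau$ is its length and $\Delta$ denotes an increment over it. Stationarity means $0\in\partial g(y)$. Since $g$ is weakly convex, this is directional stationarity.

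We use four known facts. For the first two, see van den Dries (1998).

**(F1)** Definable choice and $C^2$ cell decomposition hold. The curves in a definable family have boundedly many $C^1$ pieces with monotone coordinates. Hence those lying in a ball of radius $r$ have length $O(r)$. A definable function of $(u,h)\in\mathbb R^2$ that is continuous in $h$ is jointly continuous for large $u$.

**(F2)** A bounded definable function of $t$ is eventually $C^2$ and monotone, with integrable derivative. An integrable definable function is $o(1/t)$. If $F$ is definable and $t^{-C}\le F\le C$, then $|F'|\lesssim F/t$, since $tF'/F$ has a limit, which must be finite.

**(F3)** (Marker and Steinhorn, 1994.) Let $A_1,A_2,\dots\subset\mathbb R^m$ belong to one definable family, and let $\mathcal U$ be an ultrafilter on $\mathbb N$. Then $\{x:x\in A_K\text{ for }\mathcal U\text{-almost all }K\}$ is definable.

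**(F4)** (Fefferman and Shvartsman, 2018.) Assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a pseudometric space. If every set of at most $2^m$ points admits a $\Lambda$-Lipschitz selection, then the whole space admits a $C(m)\Lambda$-Lipschitz selection.

### 1.3 Organization

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Appendix A constructs the cycling examples, and Appendix B contains the remaining proofs.

## 2. Related Work

### 2.1 Smoothing Methods

Liu et al. (2025), Le (2025) and Deng and Gao (2025) give stationarity guarantees for smoothing methods. Such guarantees do not decide whether the iterates have a limit.

The closest work on that question concerns variable-smoothing full-splitting methods. Tao (2026a) constructs nonconvergent sequences and shows that square summability of the smoothing parameters is insufficient. Tao (2026b) proves finite length under a lifted KL property and conditions on the schedule. We instead determine the exponent at which convergence fails, with both sides proved for one class of tame LME problems.

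### 2.2 Convergence on Tame Landscapes

The usual route to convergence is finite length (Kurdyka, 1998; Attouch et al., 2013). Our final Lyapunov function follows that tradition. It uses curves of least slope (Bolte et al., 2010) and the integrable speed of tame moving sets (Daniilidis and Drusvyatskiy, 2017), but we apply it only to a coarse subsequence.

Lai and Song (2025) control oscillating subgradient sequences through Lipschitz stratifications in polynomially bounded structures. We share the idea of separating motion along strata from motion across them. Because LME smoothing involves the exponential function, we construct Hölder vector fields from (F4). We integrate them by the subdivision argument of Young (1936).

The examples borrow the idea of a ratchet from physics (Reimann, 2002).

## 3. SSPG under Staircase Cooling

The following count motivates the exponent. The stepsizes of stage $t$ sum to about $t^{\gamma-1}$. We will show that a change of stage supplies at most about $t^{-5/2}$ of usable energy when $\gamma\ge3/2$. This permits a path of length $\ell_t=(t^{\gamma-1}t^{-5/2})^{1/2}$ per stage. A finite-length argument would need $\sum\ell_t<\infty$, which fails for $\gamma\ge3/2$. The true threshold corresponds to $\sum\ell_t^2<\infty$.

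### 3.1 The LME Smoothing Function

**Lemma 1.** *Under Assumption 1, the following hold uniformly for $t\ge1$ and $y,y'\in\mathcal Y$.*

*(a) $|\partial_tf_t|\lesssim t^{-2}$, $|\partial_t^2f_t|\lesssim t^{-3}$, and $|\partial_t\nabla f_t|\lesssim t^{-1}$.*

*(b) For $v'\in\partial g_t(y')$,*
$$|\partial_tf_t(y)-\partial_tf_t(y')|^2\lesssim t^{-3}\Big(g_t(y)-g_t(y')-v'\cdot(y-y')+\tfrac L2|y-y'|^2\Big).$$

### 3.2 Descent Defects Do Not Accumulate

Fix $\varepsilon\in(0,1/2)$ and put $\beta=1-\varepsilon$. A point $\xi=(y,u,h)\in\mathbb R^{n+2}$ records a position, a landscape parameter and a height. Put $\bar\xi=(y,u)$. For a direction, write $d=(d_y,d_u,d_h)$ and $\bar d=(d_y,d_u)$.

**Definition 2.** A *contact set* is a definable set $\mathcal L$ of pairs $(\xi,P)$, with $P=(p,q)\in\mathbb R^n\times\mathbb R$, such that every definable curve in $\mathcal L$ satisfies $h'=p\cdot y'+qu'$ outside a finite set.

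A direction $d$ is *$(\varrho,\Lambda)$-admissible at $\xi_0$* if the following holds. Given $N=2^{n+1}$ elements $(\xi_i,P_i)\in\mathcal L$ with $|\xi_i-\xi_0|\le\varrho$, there are $X_1,\dots,X_N\in\mathbb R^{n+1}$ such that, with $X_0=\bar d$,
$$|X_i-X_j|\le\Lambda|\bar\xi_i-\bar\xi_j|^\beta\quad(0\le i,j\le N),\qquad |P_i\cdot X_i-d_h|\le\Lambda|\xi_i-\xi_0|^\beta\quad(1\le i\le N).$$

Admissibility is a definable condition, and it persists when $\varrho$ decreases.

**Lemma 3.** *(a) Let a contact set and a curve $\xi_0(\cdot)$ range over definable families. Then $\xi_0'(s)$ is $(\varrho,1)$-admissible at $\xi_0(s)$, except on a set of $s$ of measure $O(\varrho^\varepsilon)$. The constant depends only on the families and $\varepsilon$.*

*(b) If $d$ is $(\varrho,\Lambda)$-admissible at $\xi_0$, there is a map $X$ on $\{(\xi,P)\in\mathcal L:|\xi-\xi_0|\le\varrho\}$ that is $\beta$-Hölder in $\bar\xi$ with constant $O(\Lambda)$ and satisfies*
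$$|X-\bar d|\le\Lambda|\bar\xi-\bar\xi_0|^\beta,\qquad|P\cdot X-d_h|\le\Lambda|\xi-\xi_0|^\beta .$$

**Definition 4.** Fix $C_1\ge1$, and let $\nu,\delta>0$ and $T^\beta\le\lambda\le1$. A *run* is a piecewise constant map $s\mapsto(\xi(s),P(s))\in\mathcal L$ on $[0,T]$, together with *nodes* dividing $[0,T]$ into *blocks* of lengths in $[\delta,C_1\delta]$, such that:

**(R1)** For each block $[s,s']$ and each $r\in[s,s']$, we have $0\le u(r)-u(s)\le C_1\delta$ and
$$\int_s^{s'}|p|^2+|h(r)-h(s)|+\frac{|y(r)-y(s)|^2}{\delta}\le C_1\big(h(s)-h(s')+\nu\big).$$

**(R2)** Between any two nodes, $|\Delta y+\int p|\le\sqrt{\nu\delta}$.

**(R3)** There is $V(s)\in\mathbb R^n$ with $|V|\le\lambda$, $|q+V\cdot p|\le\lambda^2$, and $|V(s)-V(s')|\le C_1|\bar\xi(s)-\bar\xi(s')|^\beta$.

Thus a run follows the negative gradient and may gain height $\nu$ in each block, while the landscape moves at speed at most $\lambda$.

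**Lemma 5.** *Assume (R1) and (R2), and let $D\ge|h(T)-h(0)|+\nu(T/\delta)^\varepsilon+T$. Suppose that*
$$|\Delta y|^2\lesssim\tau\big(D(\tau/T)^\varepsilon-\Delta h\big)$$
*between any two nodes. If $|A(s)|\lesssim1$ and $|A(s)-A(s')|\lesssim|\bar\xi(s)-\bar\xi(s')|^\beta$, then*
$$\Big|\int_0^TA\cdot p+A(0)\cdot\big(y(T)-y(0)\big)\Big|\lesssim(TD)^{(1+\beta)/2}+\sqrt{\nu\delta}.$$

**Theorem 6 (Non-accumulation).** *Fix $\varepsilon$, $C_1$ and a definable family of contact sets. There is $K$ such that every run satisfies, between any two nodes,*
$$\Delta h+\frac{|\Delta y|^2}{16C_1^2\tau}\le K\nu\Big(\frac\tau\delta\Big)^\varepsilon+4C_1^2\lambda^2\tau .$$

### 3.3 Convergence Results

**Theorem 7 (Convergence below $5/2$).** *Let Assumptions 1 and 2 hold, and let $N_t\asymp t^\gamma$ with $0<\gamma<5/2$. Then the iterates (1) converge to a stationary point of (P).*

Say that the iterates *cycle* if their set of cluster points is a circle of global minimizers of $g$.

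**Theorem 8 (Cycling above $5/2$).** *There are globally subanalytic instances in $\mathbb R^4$ satisfying Assumption 1, with $|\mathcal Z|=2$ and $\mathbb P$ a point mass, as follows.*

*(a) For one instance, one initial point and some constant $C_*$, the iterates cycle whenever $C_0\ge C_*$ and $N_t\ge C_*C_0t^3$ for all $t$.*

*(b) For each $\gamma\in(5/2,3)$, there are an instance, an initial point and stage lengths $N_t\asymp t^\gamma$ for which the iterates cycle.*

**Corollary 9.** *Under Assumptions 1 and 2, SSPG with exact gradients and the schedule (2) can cycle.*

## 4. Conclusion

For tame finite minEmax problems, $5/2$ is the exact threshold for guaranteed convergence under staircase cooling. The cubic schedule lies above it.

The endpoint $\gamma=5/2$ remains open. For $5/2<\gamma<3$, our example chooses its stage lengths within constant factors, and we have not shown cycling for every such choice. We also do not treat gradient noise or continuous $\mathcal Z$ and $\mathbb P$. Our proof uses finiteness both in Lemma 1 and to make $f_t$ definable.

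## Appendix A. An Example Driven by Cooling

We prove Theorem 8 and Corollary 9, using notation local to this appendix. The iterate slides down a gentle slope around a circle and arrives at a wall. A drop in the smoothing parameter then lifts it over the wall.

### A.1 The Instance

Let $y=(y',r,c)$, and let $\varphi$ be the indicator of $\{|y'|\le1\}\times[-1,1]\times[0,1]\subset\mathbb R^4$. Let $\vartheta\in[0,2\pi)$ be the polar angle of $y'$.

Fix an integer $A\ge3$, with $3/(2A)\le\gamma-5/2$ in case (b), and a small $\iota>0$. Put
$$w=c^A,\qquad R=\begin{cases}\iota w^3&\text{in case (a)},\\ \iota w^2c^3&\text{in case (b)},\end{cases}\qquad W=R/c,\qquad D=Rw^3,\qquad s=\vartheta/W.$$
Choose $C^2$ semialgebraic functions with the following properties.

- $F_0\ge0$ equals $1$ on $[1,9]$ and vanishes outside $[0,10]$.
- $S$ vanishes outside $[2,7]$, increases on $[2,3]$, equals $2\pi+\int F_0$ on $[3,6]$, and decreases on $[6,7]$.
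- $\chi$ is the identity on $[-1,1]$ and is locally constant outside $[-2,2]$.
- $\chi_1$ equals $0$ near $0$ and $1$ near $1$.

Let $F=F_0+\min(S',0)$, so that $\int F=-2\pi$. Set $U=R\,S(s)$, $c_*=\operatorname{artanh}\frac12$ and $K=4+3c_*$. For $z\in\{-1,1\}$, define
$$\Gamma=-D\Big(\vartheta+\int_0^sF\Big)-KUW\chi(r/W)+\tfrac K2U^2,$$
$$\Psi(y,z)=(z-\tfrac12)(w+r)^2+2r^2+\chi_1(|y'|)\Gamma,$$
with $\Gamma=0$ for $c\le0$.

The formulas match at $\vartheta=0$ and $\vartheta=2\pi$. The function $\Gamma$ has size $O(D+RW)$, and each differentiation costs a factor $O(1/W)$. Since $(D+RW)/W^2$ is bounded, $\nabla\Psi$ is Lipschitz. Moreover,
$$g=\tfrac12(w+r)^2+2r^2+O(\iota w^4),$$
so for small $\iota$ the global minimizers are the points with $r=c=0$.

We start with $|y'|=1$. The gradient in $y'$ is tangent to the circle, so the projected iterates remain on it. The angle changes by $\arctan(-\alpha\,\partial_\vartheta\Gamma)$ in each step.

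### A.2 Tracking the Smoothing Parameter

Below, *time* is the sum of the stepsizes, and a dot denotes a one-step increment divided by $\alpha$. The LME smoothing of the first term of $\Psi$ has derivative $b(w+r)$, where
$$b(v)=v\big(2\tanh(tv^2)-1\big).$$
The positive zero of $b$ is $\omega=\omega_t=\sqrt{c_*/t}$. For $v\ge\omega/4$, the ratio $b(v)/(v-\omega)$ lies in $[B_0,3]$ for an absolute $B_0>0$. Near $\omega$,
$$b(v)=3c_*(v-\omega)+O\big((v-\omega)^2/\omega\big).$$

Let $x=w-\omega$ and $M=\max(|x|,2|r|)$. Suppose $M\le\omega/2$ and $C_0$ is large. Since $|\partial_c\Gamma|\lesssim(D+RW)/c$,
$$\dot x=-\Lambda\big(B(x+r)+O(\iota c\omega^3)\big),\qquad \dot r=-B(x+r)-4r+O(U),\tag{3}$$
where $B\in[B_0,3]$ and $\Lambda\asymp w^2/c^2\gtrsim1/t$. Estimating the two coordinates separately gives
$$M_{\rm next}\le(1-c_1\alpha/t)\max\{M,\ C(U+\iota c\omega^3)\},\tag{4}$$
with $c_1,C>0$ independent of $\iota$. A change of stage increases $x$ by
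$$\omega_t-\omega_{t+1}=(1+o(1))\,\omega^3/(2c_*).\tag{5}$$

### A.3 Crossing the Wall

Let $t\to\infty$. Put $\theta=K(U-r)/w^3$ and $T_*=W^2/D$. Then $T_*\to\infty$ and $T_*=o(t)$.

As long as $x=O(\omega^3)$ and $\theta=O(1)$, we have $r=o(W)$, and hence
$$-\partial_\vartheta\Gamma=D+(D/W)\big(F(s)-\theta S'(s)\big).$$
In both cases, (3) gives $|\dot x|\lesssim(w^2/c^2)(R+\omega^3)=o(\omega^3/T_*)$. Since $\partial_\vartheta U=O(c)$ and $\dot\vartheta=O(c\omega^3)$, it follows that $\dot U=o(\omega^3)$. Also $(x+r)^2/\omega=o(\omega^3)$. Using $\dot r=-b(w+r)-4r+KU$, we obtain, for $0\le s\le10$,
$$\dot x=o(\omega^3/T_*),\qquad\dot\theta=K\Big(\frac{3c_*x}{\omega^3}-\theta+o(1)\Big),\qquad\dot s=\frac{F-\theta S'+o(1)}{T_*}.\tag{6}$$
These equations preserve the bounds on $x$ and $\theta$ for times $O(T_*)$. They have two consequences.

*Entry.* Crossing $0\le s\le1$ takes time $O(W/D)=O(t^{3/2+1/(2A)})$. If $|x|/\omega^3$ and $|\theta|$ are small, then $F-\theta S'\ge1/2$ on $[1,6]$. The iterate therefore reaches $s\ge4$ in additional time $O(T_*)$.

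*Exit.* Suppose a stage ends with $4\le s\le8$ and with $|x|/\omega^3$ and $|\theta|$ small. By (5), $3c_*x/\omega^3$ jumps to nearly $3/2$. By (6), $\theta$ exceeds $1$ after time $O(1)$, during which $s$ changes by $o(1)$. Thereafter,
$$F-\theta S'=1+(\theta-1)|S'|\ge1\quad\text{on }[3,9],$$
so $s$ passes $8$ within time $O(T_*)$. It cannot return, because the angular force is positive for $s\ge7$ and $W$ can later increase only by a factor $1+o(1)$.

### A.4 Proofs of Theorem 8 and Corollary 9

*Case (a).* Start with $x=r=0$. Stage $t$ lasts time at least $C_*t^2$, and $U=O(\iota\omega^3)$. For large $C_*$ and small $\iota$, (4) gives $M\le\omega_{t+1}/20$ at the end of each stage. The change of stage adds at most $(\sqrt2-1)\omega_{t+1}$. By induction, $M\le\omega/2$ throughout.

For large $t$, (4) and (5) give $M=O(\omega^3)$. After the first $O(t)$ units of time in a stage, they give $M=O(\iota\omega^3)$, and so $\theta=O(\iota)$. An iterate that begins a stage with $0\le s\le8$ thus ends it with $s\ge4$, unless it has already passed the wall. It exits in the next stage.

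Away from the wall, the angle gains at least a constant times $Dt^2\asymp1/t$ per stage. Hence the iterates make infinitely many turns.

*Case (b).* Omit the first stages, and start at a large $t$ with $x=r=0$ and $\vartheta=\pi$. Let $L_t=Dt^{\gamma-1}$, with $D$ evaluated at $w=\omega_t$. Since $D\asymp t^{-5/2-3/(2A)}$, we have $L_t\to0$, $\sum L_t=\infty$ and $W/D=o(t^{\gamma-1})$.

If $2\pi-\vartheta>3L_t$ at the start of stage $t$, take $N_t=\lceil C_0t^\gamma\rceil$. This advances the angle by $(1+o(1))L_t$.

Otherwise, continue the stage until the iterate completes its turn and first reaches $s\ge4$. The initial gap is at least $(2-o(1))L_t$, so this stage also has $N_t\asymp t^\gamma$. On arrival at the wall, (4) gives $M=o(\omega^3)$. Entry and Exit therefore apply, and again there are infinitely many turns.

In both cases the steps tend to zero and $r,c\to0$. The cluster set is $\{|y'|=1,\ r=c=0\}$.

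For Corollary 9, append to instance (a) a decoupled coordinate in $[0,1]$ with a steep increasing linear cost, initialized at $0$. This makes $l$, and hence $C_0$ and $\Delta_0$ in (2), as large as required. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 1

Fix $x$, and let $Q_y\propto e^{t\Psi(y,\cdot\,;x)}\zeta$. For this sample,
$$\partial_tf_t=t^{-2}\mathrm{KL}(Q_y\|\zeta),\qquad\partial_t\mathrm{KL}(Q_y\|\zeta)=t\operatorname{Var}_{Q_y}\Psi,\qquad\partial_t\nabla f_t=\operatorname{Cov}_{Q_y}(\nabla\Psi,\Psi),$$
where $\mathrm{KL}$ here denotes relative entropy. We have $\mathrm{KL}(Q_y\|\zeta)\le\log|\mathcal Z|$ and $\operatorname{Var}_{Q_y}\Psi\le|\mathcal Z|\sup_{r\ge0}r^2e^{-tr}\lesssim t^{-2}$. This gives (a).

Next,
$$f_t(y)-f_t(y')=\mathbb E_{Q_{y'}}[\Psi(y,\cdot)-\Psi(y',\cdot)]+t^{-1}\mathrm{KL}(Q_{y'}\|Q_y).$$
By smoothness of $\Psi$ and convexity of $\varphi$, the bracket in (b) is at least $t^{-1}\mathbb E_x\mathrm{KL}(Q_{y'}\|Q_y)$. Since $r^2\log r^2$ is Lipschitz on $[0,1]$,
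$$|\mathrm{KL}(Q_y\|\zeta)-\mathrm{KL}(Q_{y'}\|\zeta)|^2\lesssim\big|\sqrt{Q_y}-\sqrt{Q_{y'}}\big|^2\le\mathrm{KL}(Q_{y'}\|Q_y).$$
Averaging over $x$ proves (b). ∎

### B.2 Proof of Lemma 3

(a) On the exceptional set, choose definably a tuple $(\xi_i(s),P_i(s))$ that violates admissibility. Let $v(s)$ be any of the differences $\xi_i-\xi_0$ or $\bar\xi_i-\bar\xi_j$, and put $\hat v=v|v|^{-\beta}$, with $\hat0=0$.

Then $|\hat v|\le(2\varrho)^\varepsilon$, so $\int|\hat v'|\lesssim\varrho^\varepsilon$ by (F1). Outside a finite set, $|v'|\le\varepsilon^{-1}|v|^\beta|\hat v'|$.

If the exceptional set had measure above a large multiple of $\varrho^\varepsilon$, then all $|\hat v'|$ would be at most $\varepsilon$ on a set of positive measure. At a generic point of that set, $X_i=\bar\xi_i'$ satisfies $P_i\cdot X_i=h_i'$ and meets both requirements of Definition 2. This contradicts the choice of the tuple.

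(b) The two displayed inequalities define a nonempty compact convex set of vectors $X$ at each $(\xi,P)$. Apply (F4) with the pseudometric $|\bar\xi-\bar\xi'|^\beta$. ∎

### B.3 Proof of Lemma 5

Let there be $J$ blocks, and put $I(s)=\int_0^sp$. For $0\le j\le\lceil\log_2J\rceil$, partition $[0,T]$ at the nodes with indices $\lfloor iJ/2^j\rfloor$. These partitions are nested. The $j$th has at most $2^j$ intervals, each of length $O(2^{-j}T)$.

Sum the hypothesis over the $j$th partition. The height increments telescope, and (R1)–(R2) give
$$\sum\big(|\Delta\bar\xi|^2+|\Delta I|^2\big)\lesssim2^{-j}T\big(D+2^{j(1-\varepsilon)}D\big)+2^j\nu\delta+2^{-j}T^2\lesssim TD\,2^{-j\varepsilon}.$$
By Hölder's inequality, consecutive left Riemann sums $\sum A\cdot\Delta I$ differ by at most a constant times
$$2^{j(1-\beta)/2}\big(TD\,2^{-j\varepsilon}\big)^{(1+\beta)/2}=2^{-j\varepsilon\beta/2}(TD)^{(1+\beta)/2}.$$
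These bounds are summable in $j$.

On the finest partition, (R1) gives the same square-sum bound for $\int|p|$ and for the oscillation of $\bar\xi$ within the blocks. So the last Riemann sum differs from $\int A\cdot p$ by $O((TD)^{(1+\beta)/2})$. The first sum is $A(0)\cdot I(T)$, and (R2) finishes the proof. ∎

### B.4 Proof of Theorem 6

Put $C_2=4C_1^2$. We show that for some $K$, all pairs of nodes and all $a\in\mathbb R^n$ satisfy
$$\Delta h+a\cdot\Delta y\le\max\{K\nu(\tau/\delta)^\varepsilon,\ C_2(\lambda^2+|a|^2)\tau\}.\tag{7}$$
Taking $a=\Delta y/(2C_2\tau)$ then proves the theorem.

**Step 1: minimal counterexamples.** Suppose that (7) fails for every integer $K$. Choose a violating run with the fewest blocks, say $J$. Then (7) fails on $[0,T]$ for some $a$, and holds on every smaller node interval for every vector.

Summing (R1) and using (R2) gives $|\Delta y|^2\le2C_1T(J\nu-\Delta h)+2\nu\delta$. Therefore
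$$\Delta h+a\cdot\Delta y\le C_1|a|^2T+(J+1)\nu.$$
It follows that $2(J+1)>K$, so $J\to\infty$.

Let $E=K\nu(T/\delta)^\varepsilon$, and split the run into two parts of length at least $T/3$. We must have $C_2(\lambda^2+|a|^2)T<3E$. Otherwise the second term in (7) is the larger one on both parts, and adding them gives (7) on $[0,T]$.

**Step 2: rescaling.** Translate $\xi(0)$ to the origin. Divide $s$ and $u$ by $T$, $h$ by $E$, and $y$ by $\sqrt{ET}$. The rescaled contact sets lie in one definable family.

Now $T=1$, $\delta\to0$, $\nu\le\delta^\varepsilon$, and $\lambda,a$ are bounded. Conditions (R1)–(R3) persist, apart from the Hölder constant of $V$. That constant stays bounded, because in the original units $\sqrt{ET}\gtrsim\lambda T$ and $T^\beta\le\lambda\le1$.

Minimality, applied to the two parts for the full interval, gives
$$\Delta h+\frac{|\Delta y|^2}{4C_2\tau}\le5\tau^\varepsilon\tag{8}$$
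between any two nodes. On the full interval, $\Delta h+a\cdot\Delta y>0$. Together with (8), this bounds the total drop in height. Hence $\xi$ is uniformly bounded at the nodes.

Fix a nonprincipal ultrafilter $\mathcal U$. For $s\in[0,1]$, let $\xi(s)$ now denote the $\mathcal U$-limit of the state at the last node not exceeding $s$. Take limits of $a$ and $\lambda$ too. The limit satisfies (8) and $0\le\Delta u\le C_1\tau$ on all intervals, and
$$h(1)+a\cdot y(1)\ge\max\{1,\ C_2(\lambda^2+|a|^2)\}.\tag{9}$$

**Step 3: a stratification.** Let $\mathcal T(\xi)$ consist of the directions that, for some $\varrho,\Lambda>0$, are $(\varrho,\Lambda)$-admissible at $\xi$ for $\mathcal U$-almost all $K$. This is a linear subspace, and it depends definably on $\xi$ by (F3).

Every definable curve is tangent to $\mathcal T$ outside a finite set. Indeed, suppose tangency fails on an interval. For small $\varrho$, the exceptional sets of Lemma 3(a) occupy at most half of this interval and have boundedly many components. None of them can contain a sufficiently fine finite grid. Yet each grid point is exceptional for $\mathcal U$-almost all $K$, a contradiction.

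Apply this to the coordinate curves of a $C^2$ cell. The points at which its tangent space is not contained in $\mathcal T$ form a definable set of smaller dimension. Induction on dimension yields a finite partition of $\mathbb R^{n+2}$ into $C^2$ manifolds $\mathcal M$ with $T_\xi\mathcal M\subset\mathcal T(\xi)$.

**Step 4: local descent.** Fix $s<1$, and let $\mathcal M$ be the manifold containing $\xi(s)$. A subset of $\mathbb R$ has only countably many right-isolated points. So, outside a countable set of $s$, there is a sequence $\tau\downarrow0$ with $\xi(s+\tau)\in\mathcal M$. We claim that along a subsequence,
$$\Delta h+a\cdot\Delta y\le\big(\tfrac12C_2(\lambda^2+|a|^2)+o(1)\big)\tau.\tag{10}$$

Suppose first that $\Delta h<-\tau^\varepsilon$ infinitely often. Then (8) gives $|\Delta y|=o(|\Delta h|)$, and (10) follows.

Otherwise, we may assume $\Delta h\ge-\tau^\varepsilon$. By (8) and (R1), the corresponding part of the $K$th run lies within $O(\tau^\varepsilon)$ of $\xi(s)$ for $\mathcal U$-almost all $K$. For a unit vector $d\in T_{\xi(s)}\mathcal M$, take $X=(X_y,X_u)$ from Lemma 3(b) and put $A=X_y-X_uV$. Then
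$$A\cdot p=P\cdot X-X_u(q+V\cdot p).\tag{11}$$
Apply Lemma 5 to this part of the run with $D\asymp\tau^\varepsilon$, and take the limit in $K$. Since $(1+\varepsilon)(1+\beta)>2$, we obtain
$$|d_h\tau+(d_y-d_uV_s)\cdot\Delta y|\le\lambda^2|d_u|\tau+o(\tau)|d|.\tag{12}$$
Here $V_s$ is the limit of $V$ at the initial node, so $|V_s|\le\lambda$. The estimate is homogeneous in $d$. It is also uniform in $d$, because a basis supplies common admissibility constants for all unit tangent vectors.

By (12), the vertical direction $(0,0,1)$ is not tangent to $\mathcal M$ at $\xi(s)$. Hence $|\Delta\xi|\lesssim|\Delta y|+\tau$, and $|\Delta\xi|^2=o(\tau)$ by (8). Since $\mathcal M$ is $C^2$, we can write $\Delta\xi=d+o(\tau)$ with $d$ tangent. Substitution in (12) gives
$$\Delta h\le-\frac{|\Delta y|^2}\tau+(C_1\lambda+o(1))|\Delta y|+(C_1\lambda^2+o(1))\tau .$$
Adding $a\cdot\Delta y$ and maximizing over $|\Delta y|$ proves (10).

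**Step 5: contradiction.** Let
$$\phi(s)=h(s)+a\cdot y(s)-\big(\tfrac12C_2(\lambda^2+|a|^2)+\tfrac14\big)s.$$
Then $\phi(0)=0$, and $\phi(1)>0$ by (9). Choose a level in $(0,\phi(1))$ that is not a value of $\phi$ on the countable exceptional set. Let $s$ be the supremum of the times at which $\phi$ is at most this level.

By (8), $\Delta\phi\lesssim\tau^\varepsilon$ on every interval, so $\phi$ has no upward jumps. Thus $s<1$, and $\phi(s)$ equals the chosen level. Now (10) gives a later time at which $\phi$ is no larger, contradicting the choice of $s$. ∎

### B.5 Proof of Theorem 7

Set
$$\sigma=\min\{\tfrac12,\tfrac52-\gamma\},\qquad\varepsilon=\sigma/4,\qquad\kappa_0=\sigma^2/32.$$
All estimates concern large $t$.

**Step 1: descent.** The gradient $\nabla f_t$ is $(L+l^2t)$-Lipschitz (Liu et al., 2025). For a step in stage $t$, put
$$v_k=(y_{k-1}-y_k)/\alpha_k+\nabla f_t(y_k)-\nabla f_t(y_{k-1})\in\partial g_t(y_k).$$
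The proximal descent inequality gives
$$\tfrac18\alpha_k|v_k|^2\le\frac{|y_k-y_{k-1}|^2}{2\alpha_k}\le g_t(y_{k-1})-g_t(y_k).\tag{13}$$
In $\sum\alpha_kv_k$, the gradient terms telescope within each stage. By Lemma 1(a), a change of stage leaves a remainder $O(t^{-2})$. Hence any consecutive steps starting in stage $t$ satisfy
$$\Big|\Delta y+\sum\alpha_kv_k\Big|\lesssim1/t.\tag{14}$$

For $0\le b<\gamma$, consider the following statement.

**$(H_b)$** There is a bounded definable function $c$ such that $|g_t(y_k)-c(t)|\lesssim t^{-b}$ for all steps $k$ in stage $t$.

By (13) and Lemma 1(a), $(H_0)$ holds with $c=0$. We will show that $(H_b)$ implies $(H_{b+\kappa_0/3})$ if $\gamma-b\ge\kappa_0$, and implies convergence otherwise. Finitely many applications then prove convergence.

**Step 2: the cost of a change of stage.** Assume $(H_b)$. Put $\kappa=\min\{\gamma-b,\kappa_0\}$ and
$$u=t^\kappa,\qquad h=t^b\big(g_t(y)-c(t)\big),\qquad p\in t^b\partial g_t(y),\qquad q=\partial_uh .$$
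For large real $t$, these relations define a contact set, by the chain rule for convex functions along curves. Fix $M$ such that $|h|\le M-1$ on the iterates.

Assign step $k$ the duration $\alpha_kt^{-b}$ and the state $y=y_k$, $p=t^bv_k$. Stage $t$ then has duration $\asymp t^{\gamma-b-1}$. Divide it into blocks of whole steps, of duration comparable to $\delta\asymp t^{\kappa-1}$. We claim that (R1) and (R2) hold with $\nu=Ct^{-\sigma}$.

Condition (R2) follows from (14). Condition (R1) follows from (13), except for the first block of a stage. Let this block start from $y$, and let $e\ge0$ be the decrease of $g_t$ over it. It suffices to show that changing $t-1$ to $t$ changes the height of $y$ by at most
$$\tfrac12t^be+O(t^{-\sigma})\tag{15}$$
in absolute value.

On the contact set with $|h|\le M$, we have $|\partial_th|\le(1+|p|)/t$ for large $t$. Otherwise, choose a definable curve of violations parametrized by $t$. Along it, $\partial_th=h'-p\cdot y'$, while $h'$ and $y'$ are $o(1/t)$ by (F2), a contradiction. Writing $\mathcal D=\partial_tf_t-c'(t)$, we deduce
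$$|\mathcal D(y_k)|\lesssim(t^{-b}+|v_k|)/t.$$

Take an initial part of the block with $\sum\alpha_k\asymp\Theta:=\min\{t^{1/2},t^{b-1}\}$. By (13), it contains a step with $|v_k|^2\lesssim e/\Theta$ and $|y_k-y|^2\lesssim\Theta e$. Lemma 1(b) gives $|\mathcal D(y)-\mathcal D(y_k)|^2\lesssim t^{-3}(1+\Theta)e$. Therefore
$$|\mathcal D(y)|\lesssim t^{-1-b}+\sqrt{e\big(t^{-2}/\Theta+t^{-3}(1+\Theta)\big)}\lesssim t^{-1-b}+\sqrt{e\,(t^{-1-b}+t^{-5/2})}.$$
This balance is the source of the exponent $5/2$.

Apply (F2) to $|c'|+t^{-2}$. It shows that $|c''|\lesssim|\mathcal D(y)|/t+t^{-3}$ on $[t-1,t]$. With Lemma 1(a), the change in height is thus $O(t^b|\mathcal D(y)|+t^{b-3}+t^{-1})$. Since $b<\gamma$, the arithmetic–geometric mean inequality yields (15).

**Step 3: effective slopes.** Put $\varrho=t^{-\sigma/8}$ and $\lambda_0=\varrho^\varepsilon=t^{-\kappa_0}$. From now on, admissible means $(\varrho,1)$-admissible. For $|h|\le M$, define
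$$m(u,h)=\inf_{y\in\mathcal Y}\ \sup\{w\in[0,1]:\ (v,0,w)\text{ is admissible at }(y,u,h)\text{ for some }|v|\le1\}.$$
Choose definably a point $y(u,h)$ attaining the infimum within $\lambda_0$. Parametrize the curve $h\mapsto(y(u,h),u,h)$ by
$$\ell(u,h)=\int_{-M}^h\big(1+\|\partial_hy\|_1\big).$$
By (F1), $\ell$ is a sum of boundedly many coordinate increments, so it is bounded and definable. Lemma 3(a) gives $m+\lambda_0\ge1/\partial_h\ell$ outside a definable set of heights of measure $O(\lambda_0)$.

Define $H^0(u,\cdot)$ by integrating from $-M$ the function that equals $1/\lambda_0$ on this set and $\min\{\partial_h\ell,1/\lambda_0\}$ elsewhere. Extend it by constants outside $[-M,M]$. It is again bounded and definable, and for almost all $|h|\le M$,
$$\max\{1,(m+\lambda_0)^{-1}\}\le\partial_hH^0\le1/\lambda_0.\tag{16}$$

There is an integrable definable function $\psi(u)$ with the following property. At every $(y,u,h)$ with $y\in\mathcal Y$ and $|h|\le M$, some admissible direction $(v,1,w)$ satisfies
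$$|v|+|w|+|(H^0)'(u,h;1,w)|\le\psi(u).\tag{17}$$
The last term is a one-sided directional derivative.

To prove this, minimize the left side over admissible directions $(v,1,w)$, with value $\infty$ if there are none. Truncate this infimum at $1$. Choose a definable curve $(y(u),u,h(u))$ on which the result is at least half its supremum over $(y,h)$. By Lemma 3(a) on unit intervals and o-minimality, the tangent of this curve is admissible for all large $u$. For this tangent, the left side of (17) is integrable by (F2). This proves the assertion.

Set $\eta=\psi+\lambda_0$. Define $H$ by $H(u,-M)=0$ and $\partial_hH=\min\{\partial_hH^0,1/\eta\}$. It is bounded, definable and eventually continuous, and
$$\max\{1,(m+\eta)^{-1}\}\le\partial_hH\le1/\eta.\tag{18}$$
Write $H=G(u,H^0)$, where $G$ is bounded, definable and $1$-Lipschitz in its second argument. Along any bounded definable curve $r(u)$,
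$$|\partial_u^+G(u,r(u))|\le|\tfrac{d}{du}G(u,r(u))|+|r'(u)|.$$
The same choice of a worst curve shows that $\sup_r|\partial_u^+G|$ is integrable. So there is an integrable $\psi_1$ such that the directions in (17) satisfy
$$H'(u,h;1,w)\le\psi_1(u).\tag{19}$$

**Step 4: windows.** Group the blocks into consecutive windows. A window starting at $\xi_0$ ends with the first block in which either the elapsed time reaches $\varrho^4$, or the state leaves the ball $B(\xi_0,\varrho/4)$. Call the window *falling* if it leaves the ball, and *regular* otherwise. Within a window, $t$, $\varrho$ and $\eta$ vary by factors $1+o(1)$; for $\eta$, use (F2).

Consider the blocks of a window that precede any exit. Take a base point $(y,u,h)\in B(\xi_0,\varrho/2)$ with $y\in\mathcal Y$, a direction (17) there, and its field $X$ from Lemma 3(b). Then $V=X_y/X_u$ is Hölder, and
$$|V|\lesssim\eta,\qquad|q-w+V\cdot p|\lesssim\varrho^\beta\le\eta^2.$$
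Since $\delta\lesssim\nu$, these blocks form a run with height $h-wu$ and $\lambda\asymp\eta$, after enlarging $\nu$ by a constant factor. Theorem 6 gives $\theta>0$ such that, between their nodes,
$$\Delta h-w\Delta u+\theta|\Delta y|^2/\tau\lesssim\nu(\tau/\delta)^\varepsilon+\eta^2\tau\lesssim\varrho^6+\eta^2\tau.\tag{20}$$

Combine (20) with (R1), which also controls an exit block. Over any window,
$$\Delta h\le C\varrho^4,\qquad\operatorname{osc}h\lesssim|\Delta h|+\varrho^4,\qquad(\operatorname{diam}y)^2\lesssim\varrho^4(|\Delta h|+\varrho^4).\tag{21}$$
In particular, a falling window satisfies
$$-\Delta h\gtrsim\varrho,\qquad|\Delta y|\lesssim\varrho|\Delta h|.\tag{22}$$

For a regular window, we have $\tau\asymp\varrho^4$. Let $S=|\Delta y|/\tau$. At every base point as above,
$$\Delta h-w\Delta u\le(-\theta S^2+C\eta^2)\tau,\qquad m(u,h)\le2S+C\lambda_0.\tag{23}$$
The first inequality follows from (20). For the second, take an admissible $(v,0,w_1)$ with $|v|\le1$, and its field $\widetilde X$. As in (11), $A=\widetilde X_y-\widetilde X_uV$ satisfies $|A|\le2$ and $A\cdot p=w_1+O(\varrho^\beta)$. Lemma 5 applies with $D\asymp\varrho$, and gives
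$$w_1\tau\le2|\Delta y|+O\big(\varrho^\beta\tau+\varrho^{5(1+\beta)/2}+\varrho^8\big)\le(2S+C\lambda_0)\tau .$$

**Step 5: the case $\gamma-b\ge\kappa_0$.** Here $\lambda_0=1/u$, so $\eta\le2/u$ by (F2). Put $\eta_1=u^{-1/3}$. By (16), the set $\{h:m(u,h)\le\eta_1\}$ has measure $O(\eta_1)$. It is therefore covered by finitely many strips $|h-c_j(u)|\le C\eta_1$, where the $c_j$ are bounded and definable. By (22) and (23), every window starting outside these strips satisfies
$$-\Delta h\gtrsim\eta_1^2\tau.\tag{24}$$

Double the widths of the strips. The boundary curves of their union have slopes $O(1/u)=o(\eta_1^2)$. A window that starts below such a curve and ends above it must, by (21), start within $O(\varrho^4)$ of it. It then starts outside the original strips, and (24) gives a contradiction.

Consequently, the window endpoints eventually remain in one component of the union, or in one component of its complement. The latter is impossible, because $h$ is bounded and
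$$\sum\eta_1^2\tau\gtrsim\int^\infty u^{-2/3}\,du=\infty.$$
So $|h-c_j(u)|\lesssim\eta_1$ for a fixed $j$ at all late window endpoints. By (21), this holds at all late iterates. We obtain $(H_{b+\kappa_0/3})$, with reference function $c(t)+t^{-b}c_j(t^\kappa)$.

**Step 6: the case $\gamma-b<\kappa_0$.** Now the duration of a stage is comparable to its increment in $u$, and $\lambda_0=u^{-\kappa_0/\kappa}$ is integrable. Hence $\sum\eta\tau<\infty$, where the sum is over windows.

Differentiate $H$ along the segment joining the endpoints $(u,h)$ of a window. By (19), the derivative is at most $\psi_1\Delta u+k(\Delta h-w\Delta u)$, where $k$ lies between the local bounds on $\partial_hH$.

For a regular window, (18) and (23) give $(S+\eta)^{-1}\lesssim k\lesssim1/\eta$. If $S$ exceeds a large multiple of $\eta$, the last term is at most $-\theta'S\tau$ for some $\theta'>0$. Otherwise it is at most $C\eta\tau$, and $|\Delta y|\lesssim\eta\tau$. For a falling window, use $k\ge1$ and (22). In every case,
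$$\Delta H\le-\theta'|\Delta y|+C\eta\tau+\int\psi_1\,du .$$

Since $H$ is bounded, the window displacements are summable. By (21), the window diameters tend to zero. Thus $y_k$ converges to some $y^*\in\mathcal Y$.

Finally, (13) and Lemma 1(a) give $\sum\alpha_k|v_k|^2<\infty$, while $\sum\alpha_k=\infty$. So $v_k\to0$ along a subsequence. By Lemma 1(b), for every $y\in\mathcal Y$,
$$g_t(y)\ge g_t(y_k)+v_k\cdot(y-y_k)-\tfrac L2|y-y_k|^2 .$$
The functions $g_t$ converge uniformly on $\mathcal Y$ to the lower semicontinuous function $g$. Passing to the limit yields $g(y)\ge g(y^*)-\frac L2|y-y^*|^2$, and hence $0\in\partial g(y^*)$. ∎
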